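\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Exact error asymptotics of generative adversarial networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalization error of a generative adversarial network (GAN) is the gap between the optimal values of its empirical and population objectives. For $m$ latent variables and $n$ observations, all bounded, Hasan and Sang obtained the almost sure rate $\sqrt{\log m/m}+\sqrt{\log n/n}$. We replace the logarithms by iterated logarithms and boundedness by a second moment condition, and we show that the new rate is attained. For the ReLU neural network distance with Gaussian or uniform input, it is attained at every multivariate target with a density and a finite second moment. We also find the leading term of the error at almost every distribution. This gives the exact constants in the law of the iterated logarithm, as well as the limit distribution. No convexity, smoothness or uniqueness of solutions is assumed.
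\end{abstract}

\textbf{Keywords:} Donsker class, GAN, Gaussian null set, generalization error, law of the iterated logarithm, lower bound, minimax problem.

\section{Introduction}

A generative adversarial network (Goodfellow et al.\ 2014; Arjovsky, Chintala and Bottou 2017) learns a distribution through a game between two neural networks. The generator turns noise into synthetic data, and the discriminator tries to tell these from real data. Since the game is played on finite samples, one wants to know how far its value is from the value of the population game.

Let $f_w:\R^{p_0}\to\R$, $w\in\W$, be the discriminators and $g_\theta:\R^p\to\R^{p_0}$, $\theta\in\Theta$, the generators. Let $Z\sim\mu$ be the latent input and $X\sim\nu$ the target. Given a nondecreasing measuring function $\phi:\R\to\R$, consider the objective (Arora et al.\ 2017; Hasan and Sang 2023)
\[
d_{\mathcal F,\phi}(g_\theta^\mu,\nu)=\sup_{w\in\W}\big|\E\phi(1-f_w(g_\theta(Z)))+\E\phi(f_w(X))\big|-2\phi(1/2).
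\]
For $\phi(x)=x$ this is the neural network distance. Let $(Z_j)$ and $(X_i)$ be independent i.i.d.\ sequences with laws $\mu$ and $\nu$ and empirical measures $\hat\mu_m$ and $\hat\nu_n$. The generalization error is
\[
\Delta_{m,n}=\inf_{\theta\in\Theta}d_{\mathcal F,\phi}(g_\theta^{\hat\mu_m},\hat\nu_n)-\inf_{\theta\in\Theta}d_{\mathcal F,\phi}(g_\theta^{\mu},\nu).
\]
The main theorem of Hasan and Sang (2023) states that, for bounded $Z$ and $X$,
\begin{equation}\label{HS}
|\Delta_{m,n}|=O_{a.s.}\big(\sqrt{\log m/m}\big)+O_{a.s.}\big(\sqrt{\log n/n}\big).
\end{equation}
They leave open whether boundedness can be removed, and they ask for a lower bound.

Arora et al.\ (2017), Zhang et al.\ (2018) and Ji, Zhou and Liang (2021) bound related errors with high probability, and Birrell (2025) obtains bounds under second moments. Ji and Liang (2018) and Ji et al.\ (2021) also prove minimax lower bounds of order $n^{-1/2}$, which concern the worst distribution at each sample size. For pure minimization problems, iterated logarithm rates are due to Banholzer, Fliege and Werner (2022); see Nguyen, Westerhout and Guo (2026) for rates without smoothness.

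The closest work on the precise behavior of an empirical minimax value is by Shapiro (2008) and Meitz and Shapiro (2025). They find its limit distribution under convexity in the minimizing variable, or under continuous differentiability with interior minimizers and unique Lagrange multipliers. They also differentiate the value under a local saddle point condition. These hypotheses are not available for ReLU networks in general. Biau et al.\ (2020) and Meitz (2024) study the fitted parameters instead.

We improve \eqref{HS} in three steps. First, we give an upper bound of order $\sqrt{\log\log m/m}+\sqrt{\log\log n/n}$ with explicit constants and without boundedness. This step is a short consequence of known empirical process theory. Second, we prove lower bounds of the same order at individual distributions. For the neural network distance they hold whether or not the generator can reproduce the target. Third, we determine the leading term of $\Delta_{m,n}$ at almost every distribution, with no assumption on the solutions of the game. The last two steps are the main contribution.

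Section \ref{main} describes the networks and states the results, and Section \ref{proofs} proves them. Section \ref{ext} gives consequences and compares them with existing bounds. Section \ref{conc} concludes.

\section{Main results}\label{main}

We write $Pf=\int f\,dP$, and $L^2_0(P)$ for the mean zero elements of $L^2(P)$. The networks are
\[
f_w(x)=W_d\sigma_{d-1}(W_{d-1}\cdots\sigma_1(W_1x)),\qquad
g_\theta(z)=\Theta_s\tilde\sigma_{s-1}(\Theta_{s-1}\cdots\tilde\sigma_1(\Theta_1z)).
\]
The activations are Lipschitz and act coordinatewise. The matrices have fixed sizes, and the compact sets $\W$ and $\Theta$ are defined by the Frobenius norm constraints $\|W_i\|\le M_w(i)$ and $\|\Theta_j\|\le M_\theta(j)$, with positive radii. For $u=(\theta,w)\in U=\Theta\times\W$ put
\[
h_u(z)=\phi(1-f_w(g_\theta(z))),\qquad k_w(x)=\phi(f_w(x)),
\]
and let $\mathcal F=\{f_w\}$, $\mathcal H=\{h_u\}$ and $\mathcal F_1=\{k_w\}$. Condition (A) means that one of the following holds.
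\begin{itemize}
\item[(A1)] The activations are piecewise linear with finitely many pieces, $\sup_u|h_u|\in L^2(\mu)$ and $\sup_w|k_w|\in L^2(\nu)$.
\item[(A2)] The function $\phi$ is Lipschitz and $\E\|Z\|^2+\E\|X\|^2<\infty$.
\end{itemize}
The proof of \eqref{HS} uses piecewise linear activations and bounded inputs, so (A1) covers every case established there. Some such restriction is necessary, by Remark \ref{counter}.

Define
\[
Q(u)=\mu h_u+\nu k_w,\qquad D(\theta)=\sup_{w}|Q(\theta,w)|,\qquad v=\inf_\theta D(\theta),\qquad a_n=\sqrt{\frac{2\log\log n}{n}}.
\]
Since $0\in\mathcal F$, we always have $v\ge|\phi(0)+\phi(1)|$. Strict inequality says that the discriminator can do better than the zero function, by a fixed margin, against every generator. The nearly optimal parameters form the nonempty sets
\[
S_\epsilon=\{u=(\theta,w):D(\theta)\le v+\epsilon,\ |Q(u)|\ge v-\epsilon\},\qquad\epsilon>0.
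\]
In the Hilbert space $\HH=L^2_0(\mu)\times L^2_0(\nu)$, let $\ell_u=(h_u-\mu h_u,\,k_w-\nu k_w)$, and let $C_\epsilon$ be the closed convex hull of $\{\sgn(Q(u))\ell_u:u\in S_\epsilon\}$. Define the monotone limits
\[
\kappa_0=\lim_{\epsilon\downarrow0}\dist(0,C_\epsilon),\qquad
\kappa_1=\lim_{\epsilon\downarrow0}\sup_{u\in S_\epsilon}\sqrt{\Var_\mu h_u},\qquad
\kappa_2=\lim_{\epsilon\downarrow0}\sup_{u\in S_\epsilon}\sqrt{\Var_\nu k_w}.
\]
Limits in $m,n$ are taken as $\min(m,n)\to\infty$. Outer probabilities are used where needed.

The first two theorems give the rate.

\begin{theorem}\label{rate}
Assume (A).
\begin{itemize}
\item[(i)] Almost surely,
\begin{equation}\label{upper}
|\Delta_{m,n}|\le(\kappa_1+o(1))\,a_m+(\kappa_2+o(1))\,a_n.
\end{equation}
\item[(ii)] If $v>0$, then almost surely $\limsup_n\Delta_{n,n}/a_n\ge\kappa_0$ and $\liminf_n\Delta_{n,n}/a_n\le-\kappa_0$.
\item[(iii)] Suppose that $\phi$ is continuous, the activations vanish at $0$, and the supports of $\mu$ and $\nu$ contain the origin. If $v>|\phi(0)+\phi(1)|$, then $\kappa_0>0$.
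\end{itemize}
\end{theorem}

\begin{theorem}\label{every}
Let $\phi(x)=x$, let all activations be ReLU, and let $d\ge2$ and $p_0\ge2$. Let $\mu$ be standard normal, or uniform on a closed cube containing the origin. Then for every target $\nu$ with a Lebesgue density and a finite second moment,
\[
0<\limsup_{n\to\infty}\frac{\Delta_{n,n}}{a_n}<\infty\quad\text{almost surely.}
\]
\end{theorem}

To state the exact asymptotics we need a notion of almost every distribution. A subset of a separable Banach space is \emph{Gaussian null} if it lies in a Borel set that has measure zero under every nondegenerate Gaussian measure. Fix any $(\mu_0,\nu_0)$ satisfying (A); these laws may be discrete or singular. For continuous functions $b_1\in C_0(\R^p)$ and $b_2\in C_0(\R^{p_0})$ vanishing at infinity, set
\begin{equation}\label{tilt}
d\mu=\frac{e^{b_1}\,d\mu_0}{\mu_0(e^{b_1})},\qquad d\nu=\frac{e^{b_2}\,d\nu_0}{\nu_0(e^{b_2})}.
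\end{equation}
These laws satisfy (A) and have the same supports as $\mu_0$ and $\nu_0$. A statement holds for \emph{almost every pair} if, for each choice of $(\mu_0,\nu_0)$, it fails only on a Gaussian null set of $(b_1,b_2)$. It holds for \emph{almost every target} if, with $\mu=\mu_0$ fixed, it fails only on a Gaussian null set of $b_2$. Thus it holds with probability one after any nondegenerate Gaussian perturbation of the log-density, however small.

We call a remainder $R_{m,n}$ \emph{negligible} if
\[
R_{m,n}=o(a_m+a_n)\ \text{almost surely}\qquad\text{and}\qquad R_{m,n}=o_P(m^{-1/2}+n^{-1/2}).
\]

\begin{theorem}\label{pair}
Assume (A). For almost every pair $(\mu,\nu)$ there is $(\psi_1,\psi_2)\in\HH$ such that
\[
\Delta_{m,n}=\frac1m\sum_{j=1}^m\psi_1(Z_j)+\frac1n\sum_{i=1}^n\psi_2(X_i)+R_{m,n}
\]
with $R_{m,n}$ negligible. Let $\tau_i$ be the $L^2$ norm of $\psi_i$ and $\tau=(\tau_1^2+\tau_2^2)^{1/2}$. Then:
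\begin{itemize}
\item[(i)] The bound \eqref{upper} holds with the constants $\tau_1,\tau_2$, and neither can be lowered.
\item[(ii)] The set of limit points of $\Delta_{n,n}/a_n$ is almost surely $[-\tau,\tau]$.
\item[(iii)] If $m/(m+n)\to\gamma\in[0,1]$, then $\sqrt{mn/(m+n)}\,\Delta_{m,n}\Rightarrow N\big(0,(1-\gamma)\tau_1^2+\gamma\tau_2^2\big)$.
\item[(iv)] If $v>0$, then $(\psi_1,\psi_2)\in\bigcap_{\epsilon>0}C_\epsilon$. In particular $\tau\ge\kappa_0$.
\end{itemize}
\end{theorem}

In practice the latent law is chosen by the user and has symmetries, so it should not be treated as generic. We can keep it fixed under the following condition, which involves $\nu$ only through its support.
\begin{itemize}
\item[(B)] The function $\phi$ is continuous. If $\rho$ is a finite signed measure on $\W$ and $\int\phi(f_w(x))\,d\rho(w)$ is constant on $\supp\nu$, then $\int\phi(1-f_w(x))\,d\rho(w)$ is constant on $\R^{p_0}$.
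\end{itemize}
Lemma \ref{condB} verifies (B) for $\phi(x)=x$ when $\nu$ has full support. For ReLU discriminators a neighborhood of the origin in the support is enough, and the lemma then also covers any continuous $\phi$ equal to $\log(\delta+(1-\delta)x)$ near $0$, with $0<\delta<1$.

\begin{theorem}\label{fixed}
Assume (A) and (B), and fix $\mu$. For almost every target $\nu$ there is a signed measure $\lambda$ on $\W$, of total variation at most one, such that
\[
\Delta_{m,n}=\min_{\theta\in\Theta^*}(\hat\mu_m-\mu)\chi_\theta+(\hat\nu_n-\nu)\psi+R_{m,n}
\]
with $R_{m,n}$ negligible. Here $\Theta^*=\{\theta:D(\theta)=v\}$, $\chi_\theta=\int h_{(\theta,w)}\,d\lambda(w)$ and $\psi=\int k_w\,d\lambda(w)$. Moreover:
\begin{itemize}
\item[(i)] The set of limit points of $\Delta_{n,n}/a_n$ is almost surely $[-\tau_-,\tau_+]$, where $\tau_\pm\ge0$ and
\[
\tau_-^2=\Var_\nu\psi+\max_{\theta\in\Theta^*}\Var_\mu\chi_\theta,\qquad
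\tau_+^2=\Var_\nu\psi+\inf_{\chi\in\conv\{\chi_\theta:\,\theta\in\Theta^*\}}\Var_\mu\chi.
\]
\item[(ii)] If $m/(m+n)\to\gamma\in[0,1]$, then
\[
\sqrt{mn/(m+n)}\,\Delta_{m,n}\Rightarrow\sqrt{1-\gamma}\,\min_{\theta\in\Theta^*}\mathbb G_\mu\chi_\theta+\sqrt\gamma\,\mathbb G_\nu\psi,
\]
where $\mathbb G_\mu$ and $\mathbb G_\nu$ are independent Brownian bridges of $\mu$ and $\nu$.
\item[(iii)] If $\tau_->0$, then $\Var_\nu\psi>0$.
\end{itemize}
\end{theorem}

The same measure $\lambda$ serves for all optimal generators. The two constants $\tau_\pm$ can differ, as Remark \ref{linear} shows.

\section{Proof}\label{proofs}

Give $\ell^\infty(U)$ the supremum norm and define $\Phi(F)=\inf_\theta\sup_w|F(\theta,w)|$. This functional is $1$-Lipschitz, $\Phi(Q)=v$, and
\[
\Delta_{m,n}=\Phi(Q+\xi_{m,n})-\Phi(Q),\qquad \xi_{m,n}(u)=(\hat\mu_m-\mu)h_u+(\hat\nu_n-\nu)k_w.
\]
We also use the bounded linear map $J:\HH\to\ell^\infty(U)$ given by
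\[
Je(u)=\langle\ell_u,e\rangle=\mu(h_ue_1)+\nu(k_we_2),\qquad e=(e_1,e_2).
\]
We start by bounding the error from both sides by the empirical process on $S_\epsilon$.

\begin{lemma}\label{local}
Let $\|\xi\|\le\epsilon/2$ and $\zeta=|Q+\xi|-|Q|$. Then
\[
\inf_{S_\epsilon}\zeta\le\Phi(Q+\xi)-v\le\sup_{S_\epsilon}\zeta.
\]
Moreover $|\zeta|\le|\xi|$, and if $\epsilon<v/2$, then $\zeta=\sgn(Q)\xi$ on $S_\epsilon$.
\end{lemma}

\begin{proof}
The triangle inequality gives $|\zeta|\le|\xi|\le\epsilon/2$. If $\epsilon<v/2$, then $|Q|>|\xi|$ on $S_\epsilon$, which gives the last assertion.

Let $0<\delta<\epsilon$. For the upper bound, choose $\theta$ with $D(\theta)\le v+\delta$. If $(\theta,w)\in S_\epsilon$, then $|Q+\xi|(\theta,w)\le v+\delta+\sup_{S_\epsilon}\zeta$. For any other $w$ we have $|Q+\xi|(\theta,w)\le v-\epsilon/2\le v+\sup_{S_\epsilon}\zeta$.

For the lower bound, let $\theta$ be arbitrary. If $D(\theta)>v+\epsilon$, then $\sup_w|Q+\xi|(\theta,w)\ge v+\epsilon/2\ge v+\inf_{S_\epsilon}\zeta$. Otherwise choose $w$ with $|Q(\theta,w)|\ge v-\delta$. Then $(\theta,w)\in S_\epsilon$ and $|Q+\xi|(\theta,w)\ge v-\delta+\inf_{S_\epsilon}\zeta$. Let $\delta\downarrow0$ in both bounds.
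\end{proof}

\subsection{Limit theorems for $\mathcal H$ and $\mathcal F_1$}

Call a class \emph{$P$-regular} if it is $P$-Donsker and has an envelope in $L^2(P)$. Regularity is preserved by finite unions, absolutely convex hulls, pointwise sequential limits, and composition with a fixed Lipschitz function (van der Vaart and Wellner 1996, Theorems 2.10.2, 2.10.3, 2.10.6 and Example 2.10.7).

\begin{lemma}\label{donsker}
Under (A), $\mathcal H$ is $\mu$-regular and $\mathcal F_1$ is $\nu$-regular.
\end{lemma}

\begin{proof}
Under (A1), the maps $(u,z)\mapsto f_w(g_\theta(z))$ and $(w,x)\mapsto f_w(x)$ are semialgebraic, so they define VC-subgraph classes (Goldberg and Jerrum 1995). Composition with a monotone function preserves this property (van der Vaart and Wellner 1996, Lemma 2.6.18). Both classes are jointly Borel with a compact parameter set, hence image admissible Suslin. Such a VC-subgraph class with a square integrable envelope is Donsker by Pollard's theorem (Dudley 1999, Section 6.3).

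Under (A2), induction over the layers shows that the output of each layer has norm at most $C(1+\|z\|)$, and changes by at most $C(1+\|z\|)\|u-u'\|$ when $u$ is replaced by $u'$. The same bounds hold for $h_u$, and likewise for $k_w$. Example 19.7 of van der Vaart (1998) applies.
\end{proof}

We use two known facts. For a $P$-regular class $\mathcal C$, let
\[
K=\{f\mapsto P(fe):e\in L^2_0(P),\ \|e\|\le1\}\subset\ell^\infty(\mathcal C).
\]
This set is compact and convex and contains $0$.
\begin{itemize}
\item[(F1)] Almost surely, $(\hat P_n-P)/a_n$ is relatively compact in $\ell^\infty(\mathcal C)$, and its set of limit points is $K$.
\item[(F2)] For each $\delta>0$ there is $M$ with $\limsup_n\Pr\{\dist(\sqrt n(\hat P_n-P),MK)\ge\delta\}<\delta$.
\end{itemize}
Fact (F1) is the compact law of the iterated logarithm for Donsker classes (Dudley and Philipp 1983). For (F2), the tight Gaussian limit lies almost surely in the closure of its Cameron--Martin space $\bigcup_MMK$ (Bogachev 1998, Theorem 3.6.1), and one applies the portmanteau theorem.

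Let $\mathcal C_1$ be $\mu$-regular and $\mathcal C_2$ be $\nu$-regular. Apply (F1) to their union, the pairs $(Z_i,X_i)$ and $P=\mu\otimes\nu$. Since $L_0^2(\mu)$ and $L_0^2(\nu)$ are orthogonal in $L^2(P)$, we obtain:
\begin{itemize}
\item[(F3)] Almost surely, $(\hat\mu_n-\mu,\hat\nu_n-\nu)/a_n$ is relatively compact in $\ell^\infty(\mathcal C_1)\times\ell^\infty(\mathcal C_2)$. Its limit points are the pairs $(\mu(\,\cdot\,e_1),\nu(\,\cdot\,e_2))$ with $\|e\|_\HH\le1$.
\end{itemize}
In particular, the limit points of $\xi_{n,n}/a_n$ are the functions $Je$ with $\|e\|\le1$.

\subsection{Upper and lower convergence rates}

If $\phi$ is continuous, dominated convergence shows that $Q$ and $u\mapsto\ell_u\in\HH$ are continuous. Then $D$ and each $Je$ are continuous, and $S_\epsilon$ and $\Theta^*$ are nonempty and compact.

\begin{proof}[Proof of Theorem \ref{rate}]
(i) By (F1), $\|\xi_{m,n}\|\to0$ almost surely. For each $\epsilon>0$, Lemma \ref{local} therefore gives $|\Delta_{m,n}|\le\sup_{S_\epsilon}|\xi_{m,n}|$ for all large $m,n$. By (F1) and the Cauchy--Schwarz inequality,
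\begin{equation}\label{sd}
\limsup_m a_m^{-1}\sup_{u\in S_\epsilon}|(\hat\mu_m-\mu)h_u|\le\sup_{u\in S_\epsilon}\sqrt{\Var_\mu h_u},
\end{equation}
and similarly for $k_w$. Let $\epsilon\downarrow0$.

(ii) Fix $\epsilon<v/2$ and let $c$ be the point of $C_\epsilon$ nearest to $0$. Put $e=c/\|c\|$, or $e=0$ if $c=0$. The projection inequality gives $\sgn(Q)Je\ge\|c\|$ on $S_\epsilon$. By (F3), $\xi_{n,n}/a_n$ tends to $Je$ along one subsequence and to $-Je$ along another. Lemma \ref{local} gives $\limsup\Delta_{n,n}/a_n\ge\|c\|$ and $\liminf\Delta_{n,n}/a_n\le-\|c\|$. Let $\epsilon\downarrow0$.

(iii) For the moment assume only that $\phi$ is continuous, $v>0$ and $\kappa_0=0$. There are finitely supported probability measures $\pi_j$ on $S_{1/j}$ with $\int\sgn(Q(u))\ell_u\,d\pi_j\to0$. A subsequence converges weakly to a probability measure $\pi$ on $S_0=\bigcap_\epsilon S_\epsilon$. Since $\sgn Q$ is continuous on $S_{v/3}$, we have $\int\sgn(Q)Je\,d\pi=0$ for all $e\in\HH$. By Fubini's theorem, the functions
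\[
F_1(z)=\int\sgn(Q(u))h_u(z)\,d\pi(u),\qquad F_2(x)=\int\sgn(Q(u))k_w(x)\,d\pi(u)
\]
are orthogonal to $L_0^2(\mu)$ and $L_0^2(\nu)$, respectively. They are continuous, so they are constant on the supports. As $|Q|=v$ on $S_0$,
\begin{equation}\label{degenerate}
F_1(z)+F_2(x)=\mu F_1+\nu F_2=\int|Q|\,d\pi=v\qquad(z\in\supp\mu,\ x\in\supp\nu).
\end{equation}
Under the hypotheses of (iii) we may take $z=0$ and $x=0$, where $h_u(0)=\phi(1)$ and $k_w(0)=\phi(0)$. This yields $v\le|\phi(0)+\phi(1)|$, a contradiction.
\end{proof}

When the generator matches the target, the preceding argument gives nothing, because the zero discriminator is optimal. We must then show that moving $\theta$ cannot cancel all the sampling noise. The next lemma is the standard dimension bound for tangent cones of definable sets, applied to the moments of the generator.

\begin{lemma}\label{cone}
In the setting of Theorem \ref{every}, let $N$ be the number of generator weights, $r>N$ and $f_1,\dots,f_r\in\mathcal F$. Put $A(\theta)=(\mu(f_l\circ g_\theta)-\nu f_l)_{l\le r}$. For each $y$ in a dense subset of $\R^r$ there is $c>0$ such that
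\[
\inf_{\theta\in\Theta}\|A(\theta)-ty\|_\infty\ge ct\qquad\text{for all sufficiently small }t>0.
\]
\end{lemma}

\begin{proof}
We have $\mu(f_l\circ g_\theta)=c_\mu\int_\Omega f_l(g_\theta(z))\,dz$ for a constant $c_\mu$. In the uniform case $\Omega$ is the cube. In the normal case $\Omega$ is the unit ball, by polar coordinates and the positive homogeneity of $f_l\circ g_\theta$. The integral is the difference of the volumes of the two sets
\[
\{(z,t):z\in\Omega,\ 0<t<\pm f_l(g_\theta(z))\},
\]
which form bounded semialgebraic families in $\theta$. The volume in such a family is a polynomial in globally subanalytic functions of $\theta$ and their logarithms (Comte, Lion and Rolin 2000). Hence $A$ is definable in $\R_{\mathrm{an},\exp}$, which is an o-minimal structure (van den Dries and Miller 1994).

In an o-minimal structure, definable maps do not increase dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for every nonempty definable $Y$ (van den Dries 1998, Chapter 4). Take
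\[
Y=\{(t,A(\theta)/t):t>0,\ \theta\in\Theta\},
\]
so that $\dim Y\le N+1$. Then $\{y:(0,y)\in\overline Y\}$ has dimension at most $N<r$, and its complement is dense. For $y$ in the complement, some box $[0,c)\times\{y':\|y'-y\|_\infty<c\}$ misses $Y$. This is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{every}]
Finiteness follows from Theorem \ref{rate}(i). Here $Q(u)=1+\nu f_w-\mu(f_w\circ g_\theta)$. Since $\mathcal F=-\mathcal F$,
\begin{equation}\label{nnd}
D(\theta)=1+\sup_w|\mu(f_w\circ g_\theta)-\nu f_w|,
\end{equation}
and the same identity holds for the empirical measures. We use the following observation twice. A Borel function that is positively homogeneous of degree one cannot equal a nonzero constant $\nu$-almost surely, since such a level set meets each ray at most once and is therefore Lebesgue null.

\emph{Case 1: $v>1$.} Suppose that $\kappa_0=0$, so that \eqref{degenerate} holds. On $S_0$ we have $|Q|=v$ and, by \eqref{nnd}, $|Q-1|\le v-1$. Thus $Q=v$ there. Taking $z=0$ in \eqref{degenerate} gives $\int f_w(x)\,d\pi(u)=v-1>0$ on $\supp\nu$, contrary to the observation. Hence $\kappa_0>0$, and Theorem \ref{rate}(ii) applies.

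\emph{Case 2: $v=1$.} Let $r=N+1$. The polar angle $\omega$ of the first two coordinates of $X$ has no atoms. So there are $\omega_1<\dots<\omega_{r+1}$, spanning less than a half turn, such that each sector $\{\omega_l<\omega<\omega_{l+1}\}$ has positive probability. Using one neuron in each layer, we find $c_0>0$ such that
\[
f_l(x)=c_0(x_2\cos\omega_l-x_1\sin\omega_l)_+\in\mathcal F,\qquad l=1,\dots,r.
\]
Suppose that a linear combination of the $f_l$ is $\nu$-almost surely constant. The constant is zero by the observation. On the $l$th sector, $f_l>0$ and $f_{l'}=0$ for $l'>l$, so the coefficients vanish one after another. Therefore the covariance matrix $\Sigma$ of $\mathbf f=(f_1,\dots,f_r)^\top$ under $\nu$ is nonsingular.

Choose $y$ and $c$ as in Lemma \ref{cone}, with $y^\top\Sigma^{-1}y\le1$. Let $e_2=y^\top\Sigma^{-1}(\mathbf f-\nu\mathbf f)$. Then $\|e_2\|\le1$ and $\nu(\mathbf fe_2)=y$. By (F3) with $e=(0,e_2)$, there is almost surely a subsequence along which
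\[
\sup_u|(\hat\mu_n-\mu)h_u|=o(a_n),\qquad(\hat\nu_n-\nu)\mathbf f=a_ny+o(a_n).
\]
Along this subsequence, \eqref{nnd} gives
\[
\Delta_{n,n}\ge\inf_\theta\max_l|\hat\mu_n(f_l\circ g_\theta)-\hat\nu_nf_l|
\ge\inf_\theta\|A(\theta)-a_ny\|_\infty-o(a_n)\ge(c-o(1))a_n.\qedhere
\]
\end{proof}

\subsection{Differentiability at almost every distribution}

We use the infinite-dimensional Rademacher theorem of Aronszajn (1976), in the form given by Phelps (1978): \emph{a locally Lipschitz real function on a separable Banach space is G\^ateaux differentiable outside a Gaussian null set.}

Let $T$ and $T_2$ be the closures in $\ell^\infty(U)$ of $J\HH$ and $J(\{0\}\times L_0^2(\nu))$. These spaces, like $Q$ and $J$, are those of the pair $(\mu,\nu)$ in \eqref{tilt}.

\begin{lemma}\label{generic}
Assume (A), and let $G:\ell^\infty(U)\to\R$ be $1$-Lipschitz. For almost every pair, the limit
\begin{equation}\label{deriv}
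\Lambda\xi=\lim_{t\to0}\frac{G(Q+t\xi)-G(Q)}t
\end{equation}
exists for all $\xi\in T$ and defines a linear functional of norm at most one. For fixed $\mu$ and almost every target, the same holds on $T_2$.
\end{lemma}

\begin{proof}
Let $P$ be a probability measure and $dP_b=e^b\,dP/P(e^b)$. Let $b,c$ be bounded and $|f|\le F\in L^1(P)$. With $c_t=c-P_{b+tc}c$,
\[
\frac d{dt}P_{b+tc}f=P_{b+tc}(fc_t),\qquad
\frac{d^2}{dt^2}P_{b+tc}f=P_{b+tc}\big(f\,(c_t^2-P_{b+tc}c_t^2)\big).
\]
These derivatives are bounded in absolute value by $2\|c\|_\infty P_{b+tc}F$ and $4\|c\|_\infty^2P_{b+tc}F$, and $P_bF\le e^{2\|b\|_\infty}PF$.

Write $Q_b$ for the objective belonging to $b=(b_1,b_2)$. The bounds show that $b\mapsto Q_b\in\ell^\infty(U)$ is locally Lipschitz and that
\[
\|Q_{b+tc}-Q_b-tJ\bar c\|=O(t^2),\qquad\bar c=(c_1-\mu c_1,\,c_2-\nu c_2).
\]
Outside a Gaussian null set, $b\mapsto G(Q_b)$ is G\^ateaux differentiable. At such a point, the last display and the Lipschitz property of $G$ show that \eqref{deriv} exists for each $\xi=J\bar c$ and is linear on the space of these $\xi$.

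This space is dense in $T$, because $C_0$ is dense in $L^2$ and $J$ is bounded. The difference quotients in \eqref{deriv} are $1$-Lipschitz in $\xi$ and vanish at $0$. Hence convergence, linearity and the norm bound extend to $T$. For the second assertion, vary $b_2$ alone.
\end{proof}

When $\mu$ is fixed, this lemma says nothing about the noise in the latent sample. To control that noise, we apply the lemma to local versions of the game. Near a single generator, the latent noise acts like a perturbation of the target.

\begin{lemma}\label{latent}
Assume (A) and (B), and fix $\mu$. For almost every target there is a signed measure $\lambda$ on $\W$, of total variation at most one, such that for every $e\in\HH$,
\[
\lim_{t\downarrow0}\frac{\Phi(Q+tJe)-\Phi(Q)}t=\min_{\theta\in\Theta^*}\int Je(\theta,w)\,d\lambda(w).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the local games have a common derivative.} Consider the countably many closed balls $B$ that meet $\Theta$ and have rational center and radius. Put
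\[
\Phi_B(F)=\inf_{\theta\in B\cap\Theta}\sup_w|F(\theta,w)|.
\]
By Lemma \ref{generic}, for almost every target, $\Phi$ and all the $\Phi_B$ have linear derivatives $\Lambda$ and $\Lambda_B$ on $T_2$. Fix such a target. If $B$ meets $\Theta^*$, then $\Phi_B\ge\Phi$ with equality at $Q$. Thus $\Lambda_B\ge\Lambda$ on $T_2$, and linearity forces $\Lambda_B=\Lambda$.

The elements of $T_2$ are continuous and do not depend on $\theta$, so $T_2$ is a closed subspace of $C(\W)$. By the Hahn--Banach and Riesz theorems, $\Lambda$ is integration against a signed measure $\lambda$ of total variation at most one.

\emph{Step 2: the sections of $\xi=Je$ belong to $T_2$.} Write $\xi_\theta=\xi(\theta,\cdot)$, and let the signed measure $\rho$ annihilate $T_2$. The continuous function $\int k_w\,d\rho$ is orthogonal to $L^2_0(\nu)$, hence constant on $\supp\nu$. By (B), $\int h_{(\theta,w)}\,d\rho(w)$ is constant too. Since $e_1$ and $e_2$ have mean zero, $\int\xi_\theta\,d\rho=0$. The Hahn--Banach theorem gives $\xi_\theta\in T_2$.

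\emph{Step 3: combining the local games.} Let $\epsilon>0$. Since $\xi$ is uniformly continuous, we can cover $\Theta^*$ by the interiors of finitely many of our balls $B_j$, each containing a point $\theta_j\in\Theta^*$, with $\|\xi_\theta-\xi_{\theta_j}\|\le\epsilon$ on $B_j\cap\Theta$. Off these interiors, $D-v$ is bounded below by a positive number. So for small $t>0$,
\[
\Phi(Q+t\xi)=\min_j\Phi_{B_j}(Q+t\xi),\qquad
|\Phi_{B_j}(Q+t\xi)-\Phi_{B_j}(Q+t\xi_{\theta_j})|\le t\epsilon.
\]
By Steps 1 and 2, $\Phi_{B_j}(Q+t\xi_{\theta_j})=v+t\Lambda\xi_{\theta_j}+o(t)$. Also, $\min_j\Lambda\xi_{\theta_j}$ is within $\epsilon$ of $\min_{\Theta^*}\Lambda\xi_\theta$. Thus every limit point of the difference quotient is within $2\epsilon$ of the asserted limit. Let $\epsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{condB}
Condition (B) holds in each of the following cases.
\begin{itemize}
\item[(a)] $\phi(x)=x$ and $\supp\nu=\R^{p_0}$.
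\item[(b)] The $\sigma_i$ are positively homogeneous of degree one, and $\supp\nu$ contains a neighborhood of the origin. Either $\phi(x)=x$, or $\phi$ is continuous on $\R$ and smooth near $0$ with $\phi^{(j)}(0)\ne0$ for all $j\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Case (a) is immediate. In case (b), let $\rho$ be as in (B) and fix $x\in\R^{p_0}$. The function $t\mapsto\int\phi(tf_w(x))\,d\rho(w)$ is constant for small $t\ge0$. Differentiating at $0$ gives
\[
\phi^{(j)}(0)\int f_w(x)^j\,d\rho(w)=0,\qquad j\ge1.
\]
For the identity function $\phi$, the case $j=1$ suffices. Otherwise $\int q(f_w(x))\,d\rho=q(0)\rho(\W)$ for every polynomial $q$. By the Weierstrass theorem this extends to $q=\phi(1-\cdot)$, and the right side does not depend on $x$.
\end{proof}

\subsection{The leading term of the error}

The last ingredient is a two-sample version of the directional delta method (Shapiro 1991), which we need both in probability and almost surely.

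\begin{lemma}\label{delta}
Assume (A). Let $\Psi$ be a nonempty set of pairs $(\psi_1,\psi_2)$ whose coordinate classes $\Psi_1$ and $\Psi_2$ are $\mu$-regular and $\nu$-regular. Suppose that for every $e\in\HH$,
\begin{equation}\label{hyp}
\lim_{t\downarrow0}\frac{\Phi(Q+tJe)-\Phi(Q)}t=\inf_\Psi\{\mu(\psi_1e_1)+\nu(\psi_2e_2)\}.
\end{equation}
Then
\[
\Delta_{m,n}=\inf_\Psi\{(\hat\mu_m-\mu)\psi_1+(\hat\nu_n-\nu)\psi_2\}+R_{m,n}
\]
with $R_{m,n}$ negligible. If $\Psi_0\subset\HH$ is the set of centered pairs, the set of limit points of $\Delta_{n,n}/a_n$ is almost surely
\[
\Big[-\sup_{\psi\in\Psi_0}\|\psi\|,\ \dist(0,\conv\Psi_0)\Big].
\]
\end{lemma}

\begin{proof}
Let $\mathcal C_1=\mathcal H\cup\Psi_1$ and $\mathcal C_2=\mathcal F_1\cup\Psi_2$, with limit sets $K_1$ and $K_2$ in (F1). Give $\ell^\infty(\mathcal C_1)\times\ell^\infty(\mathcal C_2)$ the sum norm. For $y=(y_1,y_2)$ in this space, put $\xi_y(u)=y_1(h_u)+y_2(k_w)$ and
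\[
\mathcal R(y)=\Phi(Q+\xi_y)-\Phi(Q)-\inf_\Psi\{y_1(\psi_1)+y_2(\psi_2)\}.
\]
Then $R_{m,n}=\mathcal R(y_{m,n})$, where $y_{m,n}=(\hat\mu_m-\mu,\hat\nu_n-\nu)$.

The functions $y\mapsto\mathcal R(ty)/t$ are $2$-Lipschitz. By \eqref{hyp}, they tend to zero as $t\downarrow0$ at each point of the compact set $M(K_1\times K_2)$, for any fixed $M$. The convergence is therefore uniform on that set, and
\[
|R_{m,n}|/t\le2\dist\big(y_{m,n}/t,\,M(K_1\times K_2)\big)+o(1)\qquad(t\downarrow0),
\]
with a nonrandom $o(1)$.

Recall that $cK_i\subset K_i$ for $0\le c\le1$. With $t=a_m+a_n$ and $M=1$, the distance tends to zero almost surely by (F1). With $t=m^{-1/2}+n^{-1/2}$ and $M$ from (F2), it is eventually at most $2\delta$ with probability at least $1-2\delta$. Thus $R_{m,n}$ is negligible.

By (F3), the limit points of $\Delta_{n,n}/a_n$ are the numbers $\inf_{\psi\in\Psi_0}\langle\psi,e\rangle$ with $\|e\|\le1$. They form a continuous image of the compact convex limit set in (F3), hence a compact interval. Its left endpoint is $-\sup_{\Psi_0}\|\psi\|$. Its right endpoint is at most $\dist(0,\conv\Psi_0)$ by the Cauchy--Schwarz inequality. This value is attained by taking $e$ in the direction of the point of the closed convex hull nearest to $0$, or $e=0$ if that point is $0$.
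\end{proof}

\begin{proof}[Proof of Theorem \ref{pair}]
Apply Lemma \ref{generic} to $G=\Phi$. The functional $e\mapsto\Lambda Je$ is bounded and linear, so it equals $\langle\psi,e\rangle$ for some $\psi=(\psi_1,\psi_2)\in\HH$. Lemma \ref{delta} with $\Psi=\{\psi\}$ gives the expansion and (ii). The central limit theorem gives (iii).

The classical law of the iterated logarithm gives the bound in (i). It also gives a random subsequence along which $\hat\mu_m\psi_1/a_m\to\tau_1$. Along it, $\Delta_{m,m^2}/a_m\to\tau_1$ and $a_{m^2}=o(a_m)$. So $\tau_1$ cannot be lowered, and by symmetry neither can $\tau_2$.

Finally let $0<\epsilon<v/2$. Lemma \ref{local} with $\xi=tJe$ and $t\downarrow0$ gives $\langle\psi,e\rangle\le\sup_{c\in C_\epsilon}\langle c,e\rangle$ for all $e$. Hence $\psi\in C_\epsilon$ by the separation theorem, which proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
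Take $\lambda$ from Lemma \ref{latent}. By Fubini's theorem, \eqref{hyp} holds with $\Psi=\{(\chi_\theta,\psi):\theta\in\Theta^*\}$. Approximating the integrals over $\W$ by Riemann sums, we see that $\chi_\theta$ and $\psi$ are pointwise limits of absolutely convex combinations from $\mathcal H$ and $\mathcal F_1$. The coordinate classes are therefore regular.

Lemma \ref{delta} gives the expansion and (i). The Donsker property and the continuous mapping theorem give (ii). If $\Var_\nu\psi=0$, then $\psi$ is constant on $\supp\nu$. By (B) every $\chi_\theta$ is then constant, so $\tau_-=0$. This proves (iii).
\end{proof}

\section{Consequences for the existing error bounds}\label{ext}

\subsection{Errors under a general objective function}

We first consider the uniform version of the error of Arora et al.\ (2017), and the estimation error of Ji et al.\ (2021).

\begin{corollary}
Assume (A). Almost surely,
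\[
\sup_\theta\big|d_{\mathcal F,\phi}(g_\theta^{\hat\mu_m},\hat\nu_n)-d_{\mathcal F,\phi}(g_\theta^\mu,\nu)\big|=O(a_m+a_n).
\]
If $\hat\theta$ minimizes the empirical objective up to $\eta_{m,n}\to0$, then almost surely
\[
d_{\mathcal F,\phi}(g_{\hat\theta}^\mu,\nu)-\inf_\theta d_{\mathcal F,\phi}(g_\theta^\mu,\nu)\le(2\kappa_1+o(1))a_m+(2\kappa_2+o(1))a_n+\eta_{m,n}.
\]
\end{corollary}

\begin{proof}
The first error is at most $\|\xi_{m,n}\|$, so (F1) applies. For the second, fix $\epsilon>0$. Eventually $D(\hat\theta)\le v+2\|\xi_{m,n}\|+\eta_{m,n}\le v+\epsilon$. Then $(\hat\theta,w)\in S_\epsilon$ whenever $w$ attains $D(\hat\theta)$ to within $\epsilon$. Together with Lemma \ref{local}, this gives
\[
D(\hat\theta)-\sup_{S_\epsilon}|\xi_{m,n}|\le\Phi(Q+\xi_{m,n})+\eta_{m,n}\le v+\sup_{S_\epsilon}|\xi_{m,n}|+\eta_{m,n}.
\]
Apply \eqref{sd} and its analogue for $k_w$, and let $\epsilon\downarrow0$.
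\end{proof}

\begin{remark}
Hasan and Sang (2023) bound both errors by the right side of \eqref{HS}, with constants depending on VC dimensions. The constants $\kappa_i$ contain no complexity term. Suppose that $\phi$, all $f_w$ and all $g_\theta$ have Lipschitz constants $L_\phi$, $L_f$ and $L_g$. Comparing each function with its value at the mean gives
\[
\kappa_1\le L_\phi L_fL_g\big(\E\|Z-\E Z\|^2\big)^{1/2},\qquad\kappa_2\le L_\phi L_f\big(\E\|X-\E X\|^2\big)^{1/2}.
\]
\end{remark}

The number of weights need not be bounded.

\begin{corollary}
Assume (A2), with activations that are positively homogeneous of degree one. Let $\W$ and $\Theta$ contain networks of all hidden widths, with the given depths and norm bounds. Then Theorem \ref{rate}(i), (ii) and Theorem \ref{pair} remain true.
\end{corollary}

\begin{proof}
Their proofs use the networks only through Lemma \ref{donsker}. We verify its conclusion by the rescaling argument of Neyshabur, Tomioka and Srebro (2015). View $f_w\circ g_\theta$ as one network, with the identity activation at the junction. Let $\mathcal N_i$ be the class of functions $\langle c,y_i(\cdot)\rangle$, where $\|c\|\le1$ and $y_i$ is a possible output of layer $i$. The linear class $\mathcal N_0$ is regular.

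If layer $i+1$ has activation $\sigma$, norm bound $M$ and nonzero rows $r_l$, then
\[
\langle c,y_{i+1}\rangle=\sum_lc_l\|r_l\|\,\sigma\big(\langle r_l/\|r_l\|,y_i\rangle\big),\qquad\sum_l|c_l|\,\|r_l\|\le M.
\]
So $\mathcal N_{i+1}$ lies in $M$ times the absolutely convex hull of $\sigma\circ\mathcal N_i$, and it is regular by induction. Composing the final output with $\phi(1-\cdot)$ shows that $\mathcal H$ is regular. The argument for $\mathcal F_1$ is the same.
\end{proof}

\begin{remark}\label{counter}
Lipschitz activations, a monotone $\phi$ and bounded inputs do not by themselves imply \eqref{HS}, or even $\Delta_{m,n}\to0$. Take scalar networks with $s=1$, $d=2$, $Z=0$ and $M_w(1)=1/(2\pi)$. Let $\phi=\mathbf 1_{(0,\infty)}$ and $\sigma_1(t)=t^2\sin(1/t)$ with $\sigma_1(0)=0$; this activation is $3$-Lipschitz. Let $X=1/Y$ with $Y$ uniform on $[1,2]$.

Then $h_u(Z)=1$, and $k_w(X)=\mathbf 1\{W_2\sin(Y/W_1)>0\}$ for $W_1\ne0$. The interval $[1,2]$ contains a full period of the sine, so $\nu k_w\le3/4$. The $Y_i$ are almost surely rationally independent, so Kronecker's theorem gives $\sup_w\hat\nu_nk_w=1$. Thus $\Delta_{m,n}\ge1/4$ for all $m,n$. Adding a small multiple of the identity to $\phi$ gives a strictly increasing example with $\Delta_{m,n}\ge1/8$.
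\end{remark}

\subsection{Errors under the neural network distance}

\begin{corollary}\label{nn}
In the setting of Theorem \ref{every}, let $\nu_0$ have a density, a finite second moment, and a neighborhood of the origin in its support. For almost every target there is a function $f^*=\int f_w\,d\lambda(w)$, with $\lambda$ of total variation at most one and $\Var_\nu f^*>0$, such that
\[
\Delta_{m,n}=(\hat\nu_n-\nu)f^*-\max_{\theta\in\Theta^*}(\hat\mu_m-\mu)(f^*\circ g_\theta)+R_{m,n}
\]
with $R_{m,n}$ negligible.
\end{corollary}

\begin{proof}
By Lemma \ref{condB}, Theorem \ref{fixed} applies, with $\psi=f^*$ and $\chi_\theta=\lambda(\W)-f^*\circ g_\theta$. Theorem \ref{every} gives $\tau_-\ge\tau_+>0$. Hence $\Var_\nu f^*>0$ by Theorem \ref{fixed}(iii).
\end{proof}

\begin{remark}
The exceptional set cannot be dropped. Take $s=1$, $p=p_0\ge2$, $\mu=N(0,I)$ and $\nu=N(0,c^2I)$, with $c>0$ so small that a generator reproduces $\nu$. Then $\Delta_{n,n}\ge0$, while $\limsup\Delta_{n,n}/a_n>0$ by Theorem \ref{every}. This is incompatible with a limit set $[-\tau_-,\tau_+]$ in which $\tau_-\ge\tau_+$.
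\end{remark}

\begin{remark}\label{linear}
Let $f_w(x)=wx$ and $g_\theta(z)=\theta z$ on the line, with $|w|,|\theta|\le1$, $Z\sim N(0,1)$ and $0<\E X<\infty$. The empirical value is $(|\bar X_n|-|\bar Z_m|)_+$, so eventually
\[
\Delta_{m,n}=\bar X_n-\E X-|\bar Z_m|.
\]
If $\E X^2<\infty$, then $\tau_+^2=\Var X$ and $\tau_-^2=\Var X+1$, and the limit law for $m=n$ is not normal. This happens on an open set of targets, so the minimum in Theorem \ref{fixed} is needed. If $\E X^2=\infty$, the converse law of the iterated logarithm (Strassen 1966) gives $\limsup|\Delta_{n,n}|/a_n=\infty$. So the moment condition on $X$ in (A2) cannot be weakened in general.
\end{remark}

\begin{remark}
The lower bounds of Ji and Liang (2018) and Ji et al.\ (2021) apply to all estimators, at a worst distribution that may change with $n$. Theorem \ref{every} concerns the empirical GAN value, but it holds at each fixed target. In comparison with Meitz and Shapiro (2025), Corollary \ref{nn} excludes a null set of targets. In exchange it allows a nonconvex and nondifferentiable objective, solutions on the boundary of $\Theta$, and arbitrary solution sets, and it gives the almost sure behavior as well as the limit law.
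\end{remark}

\section{Conclusion}\label{conc}

The logarithms in the almost sure error bound for GANs can be replaced by iterated logarithms, and second moments suffice in place of boundedness. The resulting rate is attained at individual distributions. This answers the two questions of Hasan and Sang (2023) recalled in the introduction. At almost every distribution we have also identified the leading term of the error, and with it the exact constants and the limit law.

The results are asymptotic and give no rate for the remainder $R_{m,n}$. It remains open to find such a rate, to determine the constants on the exceptional set, and to decide whether Theorem \ref{fixed} has an analogue without condition (B).

\end{document}
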